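# When Can an Index Count Near Neighbors Faster Than a Linear Scan?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Beyer, Goldstein, Ramakrishnan and Shaft [5] judge a nearest neighbor (NN) query by its answer size: *Given n data points and a query point in m dimensions, how many data points are at most 1+ε times as far from the query as the nearest neighbor?* They propose estimating this number before a query is run. They also observe that published indexes lose to a linear scan when the coordinates are independent and identically distributed (IID).

Must every index lose on such data? The lower bounds we know of either restrict the form of the index or let an adversary choose the data. We answer the question for answer sizes, and for the related problem of counting the points within one fixed radius.

In our workloads, all coordinates follow one distribution: a nonconstant distribution on finitely many integers, or a uniform, normal or exponential distribution. The metric is $L_p$ for a positive integer $p$. Unless stated otherwise, $m/\log n\to\infty$ and $m\le n^{o(1)}$. Our contributions are the following.

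- **IID workloads contain the worst case.** Suppose an index computes answer sizes between $n^{1-o(1)}$ and $n/2$ polynomially faster than a scan, on even an $n^{-o(1)}$ fraction of the IID instances. We convert it into an index that finds exact nearest neighbors polynomially faster than a scan, for every Boolean dataset of logarithmic dimension and every query. This reduction is unconditional.

- **Counting the answers costs about as much as visiting them.** Assume the randomized Strong Exponential Time Hypothesis (SETH). Consider an index built in polynomial time that estimates answer sizes between $k$ and $n/2$, with additive error $E$ and query time $T$. Then $T(1+E^2)$ cannot be smaller than $k$ by a power of $n$. We prove this for every $k$ when coordinates are discrete, and for $k\ge n^{1-o(1)}$ when they are continuous.

- **Indexing fails where contrast vanishes.** For discrete coordinates, an index of polynomial size gives fast exact counts when $m=O(\log n)$. Under SETH, no index built in polynomial time does so when $m/\log n\to\infty$. The same boundary determines whether the nearest and farthest distances converge.

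These results concern counting. They give no lower bound for finding the single nearest neighbor of an IID query.

## 2 On the Difficulty of "Answer Size"

It may seem that a random dataset has no room for a hard instance. The instance can, however, be stored in the correlations among several datasets, each of which is exactly IID.

Take uniform bits and Hamming distance. Fix a random reference vector $y$ and two positions at which $y$ has equal bits. Exchanging these positions in a random data point changes neither its distribution nor its distance from $y$. The exchange is therefore invisible to a query that agrees with $y$ at both positions. A query with fresh random bits there can detect it.

Now give a data point $D$ such exchanges, and form its $2^D$ versions. Count the versions inside the query sphere, with signs given by the parity of the number of exchanges. If even one exchange is invisible, the versions cancel in pairs. The signed count thus tests whether all $D$ exchanges are visible. The data point chooses the exchanges and the query chooses which are visible, which suffices to encode a worst-case search problem.

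Most of the proof shows that this cancellation can be recovered from an index that is inexact and usually fails.

## 3 Counting in High-Dimensional Spaces

Our notation is as follows.

**Powered distance:** $\Delta(x,q)=\sum_i|x_i-q_i|^p$. We write $\Delta_I$ for the sum over $i\in I$.

**Count:** $N_X(q,r)$ is the number of points $x$ of the list $X$ with $\Delta(x,q)\le r$.

**Negligible:** of size $n^{-\omega(1)}$.

**Logarithms:** $\log$ has base 2, and $\ln$ has base $e$.

**Definition 1**

*Distribution.* $F$ is *discrete* if it is a nonconstant distribution on finitely many integers, with rational probabilities. It is *continuous* if it is the standard uniform, normal or exponential distribution.

*Workload.* The query $Q$ and the $n$ points of $X$ are independent, with law $F^m$. DMIN and DMAX are the least and greatest distances from $Q$ to $X$.

*Answer size.* $A$ is either $N_X(Q,r_0)$ for one given $r_0$, or $J_{m,\varepsilon}=N_X(Q,(1+\varepsilon)^p\,\mathrm{DMIN}^p)$ for one given $\varepsilon>0$. The parameter is a rational number of $O(\log n)$ bits and may depend on $n$.

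*Index.* An index is a pair of randomized word-RAM algorithms. The first builds a structure from $X$ in time $P$. The second reads $Q$ and the structure, which it leaves unchanged, and outputs an integer in time $T\ge1$. Continuous coordinates are supplied to the index rounded to $O(\log n)$ bits, while $A$ refers to the unrounded points.

*Accuracy.* An index is *$(k,E,\theta)$-accurate* if, with probability at least $\theta$ over $X$, $Q$ and its coins, both $k\le A\le n/2$ and $|\text{output}-A|\le E$ hold.

A scan of $n^2$ points takes time about $n^2$. The theorem says that an accurate index reduces this by a factor of about $k/(T(1+E^2))$, on arbitrary Boolean data.

**Theorem 1** *Fix a discrete or continuous $F$, an integer $p\ge1$, and constants $c>0$ and $0<\eta<1/10$. There is a constant $C$ such that the following holds for all large $n$, whenever $C\log n\le m\le n^\eta$ and $k\ge1$. If $F$ is continuous, assume also that $k\ge n^{1-\eta}$.*

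*Any $(k,E,n^{-\eta})$-accurate index can be converted into a randomized index for exact Hamming NN search on an arbitrary list of $n^2$ points in $\{0,1\}^{\lfloor c\log n\rfloor}$. The new index has build time $n^{2+O(\eta)}(P+n)$ and query time*

$$n^{2+O(\eta)}\,\frac{T(1+E^2)}{k}.$$

*Its error probability on each query is negligible. The constants in $O(\eta)$ are absolute.*

**Proof:** Put $\theta=n^{-\eta}$ and $\Lambda=\theta^{-8}$. We may assume $k\ge\Lambda$, since otherwise a scan meets the bound. Steps 1–3 put the given index in a convenient form. Steps 4–6 encode the worst-case data. Steps 7 and 8 correct the errors of the index, and Step 9 assembles the algorithm.

We use two constants before defining them. The constant $\kappa>0$ of Step 4 depends only on $F$ and $p$. For discrete $F$ it equals $W$, the largest possible value of $|x_i-q_i|^p$. The constant $C_1$ of Step 5 depends only on $F,p,c,\eta$.

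**Step 1.** In this step we make the radius depend on only half of the data.

Shuffle the points before passing them to the index. For the fixed-radius problem, let $r_*=r_0$. For $J_{m,\varepsilon}$, let $r_*$ be $(1+\varepsilon)^p$ times the least $\Delta(X_i,Q)$ with $i\le\lceil n/2\rceil$. By symmetry, with probability at least $\theta/2$ the event in the definition of accuracy holds and $A=N_X(Q,r_*)$.

Let $\sigma$ be the $F^m$-measure of the ball $\{x:\Delta(x,Q)\le r_*\}$. Fix $Q$.

- The union of the balls about $Q$ of measure below $\theta^2k/n$ contains at least $k$ data points with probability at most $\theta^2$, by Markov's inequality.
- The intersection of the balls about $Q$ of measure above $3/4$ contains at most $n/2$ data points with probability at most $e^{-n/8}$, by Hoeffding's inequality.

Hence the following event has probability at least $\theta/4$:

$$|\text{output}-N_X(Q,r_*)|\le E\quad\text{and}\quad\theta^2k/n\le\sigma\le3/4.\tag{1}$$

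**Step 2.** We will regard part of the instance as a random *seed* $\omega$. What remains is a list $Y$ of $n_1$ *free points* and a query $q$. These will be independent, with law $F^{m_1}$, and independent of $\omega$. We will have

$$k/\Lambda\le n_1\le n,\qquad C_1\log n\le m_1\le m.$$

A radius $r$ and an offset $h$ will be computable from $(\omega,q)$ by scanning $\omega$. Define the *error* and the *shell mass* by

$$e=\text{output}-h-N_Y(q,r),\qquad \mu(\omega,q)=F^{m_1}\{x:r-\kappa<\Delta(x,q)\le r\}.$$

Our aim is to arrange that

$$\Pr\big[\,|e|\le E\ \text{ and }\ \mu(\omega,q)\ge1/\Lambda\,\big]\ge2/\Lambda.\tag{2}$$

Suppose first that $F$ is continuous. Let $\omega$ be the first $\lceil n/2\rceil$ data points and $Y$ the rest. Let $q=Q$, $r=r_*$ and $h=N_\omega(q,r)$.

Put $R=\theta^{-3}$. Except with probability $O(m/R)=O(\theta^2)$ over $q$, the mean of $\Delta(x,q)$ over $x\sim F^m$ is at most $R/8$. Assume this and (1). The function $G(t)=F^m\{x:\|x-q\|_p\le t\}$ is log-concave by Prékopa's theorem, because $F^m$ has a log-concave density. Also $G(r^{1/p})=\sigma\le3/4$ and $G(R^{1/p})\ge7/8$. Comparing slopes of $\ln G$ gives

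$$G(r^{1/p}-t)\le\sigma\,(6/7)^{t/R^{1/p}}\qquad(t>0).$$

Take $t=\kappa/(pR^{1-1/p})$. A point whose distance from $q$ is in $(r^{1/p}-t,\,r^{1/p}]$ lies in the shell. Since $\sigma\ge\theta^3$,

$$\mu(\omega,q)\ge\sigma\big(1-(6/7)^{\kappa/(pR)}\big)\ge\theta^7.$$

This proves (2) for continuous $F$.

**Step 3.** Now let $F$ be discrete. Here $\sigma$ may be very small, so we choose free points that already lie near the boundary of the query sphere.

Fix $Q$ and $r_*$ satisfying the bounds on $\sigma$ in (1). Take two independent points, and replace the coordinates of the first by those of the second, one at a time. With probability $\sigma(1-\sigma)$, this path starts inside the ball and ends outside. Each intermediate point has law $F^m$, and each replacement raises $\Delta$ by at most $W$. Thus

$$\Pr[r_*-W<\Delta(x,Q)\le r_*]\ge\sigma/(4m).$$

In particular, some integer $r'\in(r_*-W,r_*]$ satisfies

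$$\pi:=\Pr[\Delta(x,Q)=r']\ge\theta^4k/n\ge n^{-2}.$$

Let $\nu$ be $F^m$ conditioned on $\Delta(x,Q)=r'$. Its relative entropy is $\mathrm{KL}(\nu\|F^m)=\ln(1/\pi)\le2\ln n$.

Put $m_1=\lceil C_1\log n\rceil$, and choose $C$ so that $m_1/m\le\eta/4$. Let $I$ be a uniformly random set of $m_1$ coordinates. The chain rule writes $\mathrm{KL}(\nu\|F^m)$ as a sum of $m$ nonnegative terms. By convexity, the relative entropy of the marginal $\nu_I$ is at most the sum of the terms indexed by $I$. So with probability at least $1/2$ over $I$,

$$\mathrm{KL}(\nu_I\|F^{m_1})\le\ln(1/\theta).$$

Fix such an $I$. Let $U$ be the event that $\Delta_I(x,Q)$ takes a value whose probability under $F^m$ is less than $\theta^6$. Then $F^m(U)\le(Wm+1)\theta^6\le\theta^4$. The standard inequality

$$\nu(U)\ln\frac1{F^m(U)}\le\mathrm{KL}(\nu_I\|F^{m_1})+\ln2$$

gives $\nu(U)\le1/2$. Hence some value $t$ has $\Pr[\Delta_I=t]\ge\theta^6$ and $\nu[\Delta_I=t]\ge\theta^2$. The integer $j=r'-t$ therefore satisfies

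$$\Pr[\Delta_I(x,Q)=r'-j]\ge\theta^6,\qquad\Pr[\Delta_{I^c}(x,Q)=j]\ge\theta^6k/n.\tag{3}$$

We choose $I$ and $j\in\{0,\dots,Wm\}$ uniformly, independently of the instance. Then (1) and (3) hold together with probability at least $\theta^3/8$.

Put $n_1=\lfloor\theta^7k\rfloor$. Among the last $\lfloor n/2\rfloor$ data points, select the first $n_1$ with $\Delta_{I^c}(X_i,Q)=j$. If there are too few, select the last $n_1$ points instead. By Chernoff's bound, the probability that (3) holds and there are too few is negligible.

Let $Y$ consist of the $I$-coordinates of the selected points, and let $q=Q_I$. The seed consists of $I$, $j$ and the rest of the instance. The selection does not look at $I$-coordinates, so $Y$ and $q$ have the required distribution. Set $r=r_*-j$, and let $h$ count the unselected points with $\Delta(X_i,Q)\le r_*$. The first inequality of (3) gives $\mu(\omega,q)\ge\theta^6$, and (2) follows.

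From now on, we treat both kinds of $F$ together. To *build an index on $Y$ with seed $\omega$* means to permute $Y$ randomly, insert it into the seed, and run the original build algorithm. Call $(\omega,q)$ *good* if

$$\Pr[\,|e|\le E\mid\omega,q\,]\ge1/\Lambda\quad\text{and}\quad\mu(\omega,q)\ge1/\Lambda.$$

By (2), the pair $(\omega,q)$ is good with probability at least $1/\Lambda$.

**Step 4.** We define a random *move* that takes $x,y\in\mathbb R^g$ to a vector $x'$, where $g$ is 1 or 2. For independent $x,y,q\sim F^g$, it has three properties:

- **(a)** Given $y$, the pairs $(x,x')$ and $(x',x)$ have the same law.
- **(b)** $\Delta(x',y)=\Delta(x,y)$.
- **(c)** $\Pr[\Delta(x',q)\ge\Delta(x,q)+\kappa]\ge\beta$, for constants $\kappa,\beta>0$.

For discrete $F$, take $g=2$. Let $x'=(x_2,x_1)$ if $y_1=y_2$, and $x'=x$ otherwise. Properties (a) and (b) are immediate. With positive probability, $y_1=y_2$ and $x=q$ consists of the two extreme values of $F$. The increase in (c) is then $2W$, so $\kappa=W$ is allowed.

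For continuous $F$ with density $f$, take $g=1$. Let $x'=2y-x$ with probability $\min\{1,f(2y-x)/f(x)\}$, and $x'=x$ otherwise. This is the Metropolis rule for a reflection, so (a) and (b) hold. For (c), let $x$ and $q$ lie close to one interior point of the support, and let $y$ lie close to a different interior point nearby. The reflection then raises the distance from $q$, with positive probability.

**Step 5.** In this step we encode the worst-case points.

Pad each binary point with zeros and cut it into $D=\lceil c\log n/B\rceil$ blocks of $B$ bits. It becomes a word $z\in\Sigma^D$, where $\Sigma=\{0,1\}^B$. Choose the constant $B$ so that, for large $n$,

$$\big(32(B+1)/\beta^2\big)^D\le\Lambda.\tag{4}$$

A *box* is a set $S=S_1\times\dots\times S_D$ with $S_\ell\subseteq\Sigma$.

Divide the $m_1$ coordinates into $M=\lfloor m_1/g\rfloor$ *cells* of $g$ coordinates, leaving at most one over. Choose $C_1$ so that

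$$M\ge2^BD,\qquad M\ge8D/\beta,\qquad e^{-\beta M/16}\le\Lambda^{-2}/2.$$

The *shared randomness* has three independent parts: a seed $\omega$, a pair of independent vectors $y,y'\sim F^{m_1}$, and a uniformly random assignment of distinct cells to the labels $(\ell,a)\in\{1,\dots,D\}\times\Sigma$.

*Encoding a box $S$.* The query $q$ equals $y'$ on the cells labeled $(\ell,a)$ with $a\in S_\ell$. It equals $y$ everywhere else.

*Encoding a point $z$.* Draw $x\sim F^{m_1}$. In each of the $D$ cells labeled $(\ell,z_\ell)$, apply the move to $x$ and $y$. For $u\in\{0,1\}^D$, let $x(u)$ use the moved value in cell $(\ell,z_\ell)$ when $u_\ell=1$, and agree with $x$ elsewhere. Different points use independent draws.

Define

$$\chi(z)=\sum_{u\in\{0,1\}^D}(-1)^{|u|}\,\mathbf 1[\Delta(x(u),q)\le r].$$

Given the shared randomness, three facts hold.

1. For each fixed $u$, the vectors $x(u)$ of different points are independent, with law $F^{m_1}$. This follows from (a).
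2. If $z\notin S$, then $\chi(z)=0$. Indeed, if $z_\ell\notin S_\ell$, then $q$ agrees with $y$ on cell $(\ell,z_\ell)$. By (b), changing $u_\ell$ preserves the distance and reverses the sign.
3. The variables $\chi(z)$ are independent and symmetric about zero. Exchanging the original and moved values in cell $(1,z_1)$ negates $\chi(z)$, and preserves its law by (a).

**Step 6.** We show that a point $z\in S$ is detected often enough.

Whatever the labeling, $\omega$, $q$ and $x$ are independent, and $q,x\sim F^{m_1}$. So $(\omega,q,x)$ is independent of the labeling. With probability at least $\Lambda^{-2}$, the pair $(\omega,q)$ is good and $r-\kappa<\Delta(x,q)\le r$.

Call a cell *favorable* for $(x,q)$ if a move there, made with a fresh value of $y$, raises $\Delta(x,q)$ by at least $\kappa$ with probability at least $\beta/2$. By (c), each cell is favorable with probability at least $\beta/2$, independently of the others. Except with probability $e^{-\beta M/16}$, at least $\beta M/4$ cells are favorable.

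Fix $(\omega,q,x)$ with all these properties. Such triples have total probability at least $\Lambda^{-2}/2$. The $D$ cells of $z$ are all favorable with probability at least $(\beta/8)^D$. Since $z\in S$, the query uses $y'$ on these cells, so the values of $y$ there are still fresh. All $D$ moves then raise $\Delta$ by at least $\kappa$ with probability at least $(\beta/2)^D$.

When this happens, $x(0)$ is inside the query ball and every other $x(u)$ is outside. Thus $\chi(z)=1$.

For a group of encoded points, let $V$ be the sum of their values $\chi$. If the group misses $S$, then $V=0$. If it contains $z\in S$, Fact 3 gives $\Pr[V\ne0]\ge\frac12\Pr[\chi(z)\ne0]$, conditionally on the shared randomness. Using (4), we obtain

$$\Pr[(\omega,q)\text{ is good and }V\ne0]\ge\Lambda^{-3}/4.\tag{5}$$

**Step 7.** In this step we raise the success probability of the index. Fix $(\omega,q)$, and abbreviate $N_Y(q,r)$ to $N(Y)$.

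Let $K$ be the power of two with $\Lambda^6(1+E^2)\le K<2\Lambda^6(1+E^2)$. Put

$$s=\Big\lfloor\frac{n_1}{\Lambda^{14}K}\Big\rfloor,\qquad n'=(K-1)s,\qquad H=\lceil\Lambda^3\rceil,\qquad\tau=\frac1{20\Lambda}.$$

If $s=0$, then $k\le2\Lambda^{21}(1+E^2)$ and a scan proves the theorem. So assume $s\ge1$.

Suppose that for each nonzero $v\in\mathbb F_2^{\log K}$ we have two lists $G_v,G'_v$ of $s$ points each, with all points independent and of law $F^{m_1}$. For $w\in\mathbb F_2^{\log K}$, form a list $Y_w$ of $n'$ points: for each $v$, take $G_v$ if $\langle v,w\rangle=0$ and $G'_v$ otherwise.

*At build time,* draw $H$ *test lists* of $n_1$ IID points, and $H$ *padding lists* $Z_1,\dots,Z_H$ of $n_1-n'$ IID points. Build an index on every test list and on every $Y_w\cup Z_i$. All of these use the seed $\omega$ and independent coins.

*At query time,* find the errors on the test lists by scanning them. Let $\hat\alpha_-$ and $\hat\alpha_+$ be the fractions with $e<-E$ and with $e\le E$, respectively. If $\hat\alpha_+-\hat\alpha_-<10\tau$, *abstain*. Otherwise put $\lambda=(\hat\alpha_-+\hat\alpha_+)/2$, and estimate $N(Y_w)$ by the $\lceil\lambda H\rceil$-th smallest of the numbers

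$$(\text{output on }Y_w\cup Z_i)-h-N(Z_i),\qquad1\le i\le H.$$

We claim that both of the following hold, except with probability $o(\Lambda^{-5})$:

- If $(\omega,q)$ is good, we do not abstain.
- If we do not abstain, all $K$ estimates are within $E$ of the truth.

Let $\alpha_-$ and $\alpha_+$ be the true probabilities of $e<-E$ and $e\le E$. Apart from a negligible event, $\hat\alpha_\pm$ are within $\tau$ of $\alpha_\pm$. This proves the first assertion. It also shows that, when we do not abstain,

$$\alpha_-+4\tau\le\lambda\le\alpha_+-4\tau.\tag{6}$$

We next show that conditioning on $Y_w$ barely changes these two probabilities, for all $w$ at once. Let $\psi$ be the probability of either event, as a function of the $n_1$ free points. It is symmetric and takes values in $[0,1]$. For a list $Y$ of $n'$ points, put $\phi(Y)=\mathbb E_Z\psi(Y\cup Z)-\mathbb E\psi$.

The Hoeffding decomposition [14, Chapter 8] writes $\psi$ as an orthogonal sum of terms, one for each subset of its arguments. By symmetry, terms for subsets of equal size have equal norm. Averaging over $Z$ keeps exactly the terms for subsets of $Y$. Hence $\phi=\sum_{i\ge1}\phi_i$, where $\phi_i$ is a sum of functions of $i$ points and

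$$\mathbb E\phi_i^2\le\binom{n'}{i}\Big/\binom{n_1}{i}\le\Lambda^{-14i}.$$

For $\xi\in\{0,1\}^{K-1}$, let $Y[\xi]$ take $G_v$ or $G'_v$ according to $\xi_v$. With the lists fixed, $\phi_i(Y[\xi])$ is a polynomial of degree at most $i$ in $\xi$. Bonami's inequality [14, Chapter 9] says that the $L^t$ norm of such a polynomial is at most $(t-1)^{i/2}$ times its $L^2$ norm, for $t\ge2$. Take $t=\lceil\log n\rceil$, so that $K^{1/t}\le2$.

We have $Y_w=Y[\xi(w)]$ with $\xi(w)_v=\langle v,w\rangle$. Adding one uniformly random $\xi$ to every $\xi(w)$ leaves the joint law of the $Y_w$ unchanged. Therefore

$$\mathbb E\max_w|\phi(Y_w)|\le K^{1/t}\,\mathbb E\big\|\phi(Y[\xi])\big\|_{L^t(\xi)}\le2\sum_{i\ge1}(t\Lambda^{-14})^{i/2}\le4\sqrt t\,\Lambda^{-7}.$$

By Markov's inequality, this maximum exceeds $\tau$ with probability at most $80\sqrt t\,\Lambda^{-6}$.

Given $Y_w$, the errors on the $H$ lists $Y_w\cup Z_i$ are independent. We apply Hoeffding's inequality and a union bound over $w$. Except with probability $o(\Lambda^{-5})$, for every $w$ the frequencies of $e<-E$ and $e\le E$ are within $2\tau$ of $\alpha_-$ and $\alpha_+$. By (6), the $\lceil\lambda H\rceil$-th smallest error then lies in $[-E,E]$. This proves the claim.

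**Step 8.** In this step we remove the additive error. Put $\delta_v=N(G_v)-N(G'_v)$. Orthogonality of characters gives

$$\delta_v=\frac2K\sum_w(-1)^{\langle v,w\rangle}N(Y_w).$$

Insert the estimates of Step 7 and round to the nearest integer. A fast Hadamard transform does this for all $v$ in $O(K\log K)$ operations.

If all the estimates are within $E$, Parseval's identity shows that the squared errors before rounding sum to at most $4E^2$. So at most $16E^2$ of the rounded values are wrong.

We assign the $K-1$ given pairs of lists to the indices $v$ in a uniformly random order. The pairs are IID, so the indexed array is independent of this order. Hence the set of wrong indices is independent of it too. For any particular pair, the probability that we output a wrong difference, or abstain although $(\omega,q)$ is good, is at most

$$\frac{16E^2}{K-1}+o(\Lambda^{-5})\le\Lambda^{-5}.\tag{7}$$

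**Step 9.** We now assemble the worst-case index. Divide its $n^2$ points into groups of $s$, and the groups into batches of $K-1$. Repeat points if necessary to fill the last batch.

A *trial* draws the shared randomness and encodes every point. For each $u$, a group yields a list $G(u)$ of $s$ vectors. The trial also gives each group an independent IID list $G'$, which is the same for every $u$. For every batch and every $u$, it builds the structure of Steps 7 and 8 on the pairs $(G(u),G')$. By Fact 1, these pairs have the required law given the shared randomness. One collection of test and padding lists serves the whole trial.

Given a box $S$, the trial forms $q$. Unless it abstains, it uses the differences from Step 8 to compute, for every group,

$$V=\sum_u(-1)^{|u|}\big(N(G(u))-N(G')\big).$$

The terms $N(G')$ cancel, so this is the quantity of Step 6. The trial *reports* the groups whose computed value is nonzero.

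Since $2^D\le\Lambda$, (5) and (7) give the following.

- A group that misses $S$ is reported with probability at most $\Lambda^{-4}$.
- A group that meets $S$ is reported with probability at least $\Lambda^{-3}/4-\Lambda^{-4}$.

Run $\lceil\Lambda^4\rceil$ independent trials, and keep the groups reported at least $\Lambda/8$ times. By Chernoff's bound, these are exactly the groups that meet $S$, except with negligible probability.

To answer an NN query $b\in\Sigma^D$, consider every $(d_1,\dots,d_D)\in\{0,\dots,B\}^D$. Test the box in which $S_\ell$ is the set of blocks at Hamming distance $d_\ell$ from $b_\ell$. By (4), there are at most $\Lambda$ boxes. Among the boxes that meet the data, choose one with least $\sum_\ell d_\ell$. Scanning one group that meets it produces a nearest neighbor.

The number of calls to the original index, when building or when answering a query, is

$$\Lambda^{O(1)}\,n^2/s\le\Lambda^{O(1)}\,n^2(1+E^2)/k.$$

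Sorting and Hadamard transforms add logarithmic factors. All scans at query time together cost $n\Lambda^{O(1)}$. This gives both time bounds.

Finally, for continuous $F$ we simulate the real numbers to $\log^2n$ binary places. For our three distributions this takes polylogarithmic time per operation. The simulation can differ from the ideal algorithm only in rounding a coordinate, accepting a reflection, or comparing a distance with the radius. The densities are bounded and have exponential or lighter tails, so each such decision differs with negligible probability. There are polynomially many decisions. ∎

SETH, in its randomized form, states that for every $\gamma>0$ there is an $\ell$ such that no bounded-error algorithm solves $\ell$-SAT on $v$ variables in time $O(2^{(1-\gamma)v})$.

**Corollary 2** *Assume randomized SETH, and fix $F$ and $p$ as in Theorem 1. Let $m/\log n\to\infty$, $m\le n^{o(1)}$ and $\theta\ge n^{-o(1)}$. If $F$ is continuous, let $k\ge n^{1-o(1)}$. Suppose all parameters are computable in time polynomial in $n$. Then, for every $\delta>0$, no index with polynomial build time is $(k,E,\theta)$-accurate for all large $n$ with*

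$$T(1+E^2)\le k\,n^{-\delta}.$$

**Proof:** We use the following consequence of SETH, due to Alman and Williams [2]. There is no $\gamma>0$ such that, for every $c_0$, a closest red–blue pair among $L$ red and $L$ blue points in $\{0,1\}^{c_0\log L}$ can be found in randomized time $O(L^{2-\gamma})$.

Suppose the index exists. Choose $a\ge1$ so that $n^a$ bounds its build time and the time to compute its parameters. Put $n=\lceil L^{1/(a+4)}\rceil$, and split the red points into lists of $n^2$ points. Apply Theorem 1 to each list, with $c=c_0(a+4)$ and with $\eta$ small in terms of $\delta$.

Building takes total time $O(Ln^{a+1})=O(L^2/n^3)$. Querying every list with every blue point takes time $O(L^2n^{-\delta/2})$. The saving in the exponent does not depend on $c_0$, which is a contradiction. ∎

### 3.1 Scope of the Result

#### 3.1.1 Exact Counts

Take $E=0$ and $k\ge n^{1-o(1)}$. A scan takes time $n^{1+o(1)}$, and Corollary 2 rules out time $n^{1-\delta}$. Under SETH, a scan therefore has the optimal exponent, even against an index tuned to one distribution and one radius.

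For discrete $F$ and smaller answers, the corollary says that counting $k$ points cannot be polynomially faster than writing them down.

Some restriction on the answer size is necessary. For fixed $\varepsilon$ and high enough dimension, $J_{m,\varepsilon}=n$ with probability tending to one [5], and the count is trivial. The values of $\varepsilon$ that matter here shrink as the contrast does.

#### 3.1.2 Fast Estimates

Take $T=n^{o(1)}$. Corollary 2 then rules out error $\sqrt k\,n^{-\delta}$ whenever this quantity is at least 1.

For a fixed radius and discrete $F$, the exponent $1/2$ is optimal. Convolution gives the measure $\sigma$ of the query ball in time polynomial in $m$. Given $Q$, the answer size is binomial, with mean $n\sigma$ and standard deviation at most $\sqrt{n\sigma}$. So no estimator of this speed, built in polynomial time, improves by a polynomial factor on a formula that never looks at the data.

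## 4 Meaningful Workloads and Indexable Workloads

The authors of [5] attribute the poor performance of indexes to the loss of contrast. For counting on discrete IID workloads, the two have the same threshold.

**Corollary 3** *Let $F$ be discrete, and let $m\to\infty$ with $m\le n^{o(1)}$.*

1. *If $m=O(\log n)$, there is a constant $\gamma>0$ such that $\mathrm{DMIN}\le(1-\gamma)\,\mathrm{DMAX}$ with probability tending to one. An index built in polynomial time returns the exact count, for every query and radius, in polylogarithmic time.*
2. *If $m/\log n\to\infty$, then $\mathrm{DMAX}/\mathrm{DMIN}\to1$ in probability. Under randomized SETH, for every $\delta>0$, no index built in polynomial time returns the exact count at each radius with probability at least $2/3$ in time $n^{1-\delta}$.*

**Proof:** For part 1, there are polynomially many possible queries and at most $Wm+1$ values of $\Delta$. Store all the counts in a table.

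To bound the contrast, let $a$ and $b$ be the least and greatest values of $F$. With probability tending to one, a constant fraction of the coordinates of $Q$ equal $a$. Choose $j=\lfloor c'm\rfloor$ of them. If the constant $c'$ is small enough, then with probability tending to one, at least $\sqrt n$ data points equal $a$ on all these coordinates, and at least $\sqrt n$ equal $b$ on all of them.

Given $Q$, the contributions of the other coordinates are IID across points. With probability tending to one, some point of the first family has a contribution at most their median, and some point of the second has a contribution at least the median. Thus $\mathrm{DMAX}^p-\mathrm{DMIN}^p\ge jW$, while $\mathrm{DMAX}^p\le mW$.

For part 2, let $\bar\Delta>0$ be the mean contribution of one coordinate. Hoeffding's inequality and a union bound show that, with probability tending to one, all $n$ powered distances are $(1+o(1))m\bar\Delta$. This proves convergence of the ratio.

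Take $r_0=\lfloor m\bar\Delta-t\sqrt m\rfloor$ for a large constant $t$. With probability at least $0.95$ over $Q$, the conditional mean of $\Delta(x,Q)$ is within $t\sqrt m/2$ of $m\bar\Delta$, and its conditional variance is $\Theta(m)$. By the Berry–Esseen theorem, the query ball then has measure between a positive constant and $1/3$. So $A$ lies between $\Omega(n)$ and $n/2$ with probability at least $0.9$. The supposed index would be $(\Omega(n),0,1/2)$-accurate, contrary to Corollary 2. ∎

## 5 Earlier Analyses of NN Processing Techniques

Several studies show that particular families of indexes fail on random data. Weber, Schek and Blott [17] analyze partitioning methods. Shaft and Ramakrishnan [16] treat indexes with convex descriptions, and Pestov [15] treats metric trees. Daliri et al. [8] treat greedy graph search. Chazelle [7] proves range searching bounds for random points in the semigroup model, which forbids subtraction. Corollary 2 places no restriction on the form of the index, but it does assume SETH.

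The lower bound of Alman and Williams [2], which we use, applies to arbitrary algorithms on worst-case data. In the other direction, Alman, Andoni and Zhang [1] give faster average-case algorithms for closest pairs in dimension $O(\log n)$. Their saving in the exponent vanishes as $m/\log n$ grows.

The closest work is on fine-grained reductions from the worst case to the average case. Ball, Rosen, Sabin and Vasudevan [4] obtain tight bounds for evaluating specially designed polynomials over finite fields. Boix-Adserà, Brennan and Bresler [6] treat clique counting in random graphs. Dalirrooyfard, Lincoln, Saha and Vassilevska Williams [9] treat parity versions of orthogonal vectors and related problems on uniform inputs, with a loss in the exponent. Reductions for data structures are known for linear problems [3] and dynamic subgraph counting [11]. We know of no earlier reduction for counting within a single radius on IID data.

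Several of our tools are borrowed. Inclusion–exclusion over correlated random instances is a standard device in this area. Padding a small instance with random data to raise the success probability is used by Hirahara and Shimizu [12]. Step 8 is the Fourier reconstruction of Dwork and Yekhanin [10], developed as an attack on noisy statistical databases. The continuous move uses the rule of Metropolis et al. [13]. The main new ingredient is the encoding in Steps 4–6. It preserves the IID law and cancels exactly at every radius, without any polynomial structure in the counting function.

## 6 Conclusions

We have shown that an index for answer sizes on an IID workload can be converted into an index for worst-case NN search on Boolean data of logarithmic dimension. Under SETH, once the dimension grows faster than $\log n$ (while remaining $n^{o(1)}$), a linear scan has the optimal exponent for computing answer sizes between $n^{1-o(1)}$ and $n/2$. For discrete coordinates, this is also the point at which the nearest and farthest distances converge.

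This gives IID benchmarks a role even though their nearest neighbors are poorly separated. A counting technique that beats a scan by a polynomial factor on one of them can be adapted to beat it on arbitrary data of this kind.

Three questions remain open. The first is whether the bound for small answer sizes extends to continuous coordinates. The second is whether error $n^{1/2-\delta}$ already forces nearly linear time; our trade-off is known to be tight only at its two ends. The third is whether SETH alone implies that finding the single nearest neighbor of an IID query requires a scan.
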